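# Strongest Consequences and Uniform Interpolants for Basic Hybrid Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting symbols in hybrid modal logic faces two known obstacles. The strongest consequence of a formula over a signature can have non-elementary size, and the existence of uniform interpolants is undecidable. We ask the complementary questions: can one decide whether a strongest consequence exists, and how large are uniform interpolants when they exist? We answer both for basic hybrid logic with or without the @-operator (and without universal or graded modalities). The existence of strongest consequences is coN2ExpTime-complete, and so is deciding conservative extensions. Hardness holds with a single nominal. Uniform interpolants can be computed in single exponential time whenever they exist, which is optimal. Their existence becomes decidable once a bound is placed on the number of fresh nominals in the consequences to be preserved.

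## 1 Introduction

Let $\varphi$ be a formula and $\sigma$ a set of non-logical symbols. A *strongest $\sigma$-consequence* of $\varphi$ is a consequence $\chi$ of $\varphi$ over $\sigma$ that entails every other such consequence. It is a *uniform $\sigma$-interpolant* if it also entails those consequences of $\varphi$ that use, besides $\sigma$, *fresh* symbols not occurring in $\varphi$. Both notions formalize forgetting the symbols outside $\sigma$. In basic modal logic they coincide, and such a $\chi$ can always be computed in exponential time [7].

The notions come apart in the hybrid logic $\mathcal H$, which adds *nominals* denoting single points, and in its extension $\mathcal H_@$ with the @-operator. Jung, Kołodziejski, and Wolter [10] prove that uniform interpolant existence is undecidable for these logics. They also observe that strongest consequences admit no elementary size bound. The following example, whose second part is adapted from [10], shows what happens when a nominal is forgotten.

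**Example 1.** Let $\sigma=\{R,S\}$ and let $a$ be a nominal. The formula $\varphi=\langle R\rangle a\wedge\langle S\rangle a$ entails $[R]\psi\to\langle S\rangle\psi$ for every $\psi$. No consequence of bounded depth entails all these formulae, so $\varphi$ has no strongest $\sigma$-consequence.

Now add a conjunct saying that all $\sigma$-paths have length at most $n\geq1$. A strongest consequence then exists, but it has to compare two trees of depth up to $n-1$. It is not a uniform interpolant, as it does not entail $[R]p\to\langle S\rangle p$ for a fresh variable $p$. ∎

This raises the question of whether one can recognize the formulae that have a strongest consequence. The undecidability proof of [10] does not apply, since it uses unboundedly many fresh nominals. Our main result is that the problem is decidable, and even elementary, although the formula whose existence is at stake may be non-elementarily large.

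**Theorem 2.** *Let $\mathcal L\in\{\mathcal H,\mathcal H_@\}$. The following problems are coN2ExpTime-complete, and are hard already for inputs with one nominal:*

1. *given $\varphi\in\mathcal L$ and $\sigma$, does $\varphi$ have a strongest $\sigma$-consequence in $\mathcal L$?*
2. *given $\chi,\psi\in\mathcal L$, is $\chi\wedge\psi$ a conservative extension of $\chi$, that is, does $\chi$ entail all $\mathcal L$-consequences of $\chi\wedge\psi$ over the symbols of $\chi$?*

*If a strongest consequence exists, then there is one of polynomial modal depth, and it can be computed.*

The upper bound rests on two ideas.

**(spread)** Up to bisimulation, a forgotten nominal can only force points to be bisimilar. A strongest consequence exists exactly if such identifications are needed only for points of finite height and for points named in $\sigma$. We test this by unravelling all other points.

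**(prune)** A model that fails the test satisfies a universal statement built from inequalities. Doubly exponentially many points suffice to witness this statement. Pruning may, however, make distinct points bisimilar. We prevent this by reserving a pool of optional edges at each point.

We then turn to uniform interpolants. Call an interpolant *$k$-uniform* if it preserves the consequences with at most $k$ fresh nominals and any number of other fresh symbols.

**Theorem 3.** *Let $\mathcal L\in\{\mathcal H,\mathcal H_@\}$.*

1. *Given $\varphi\in\mathcal L$, $\sigma$, and $k$, it is decidable whether $\varphi$ has a $k$-uniform $\sigma$-interpolant in $\mathcal L$.*
2. *Given $\varphi\in\mathcal L$ and $\sigma$ such that $\varphi$ has a uniform $\sigma$-interpolant in $\mathcal L$, one can compute such an interpolant in exponential time. Exponential size is necessary in the worst case.*

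Thus the undecidability in [10] depends on the unbounded supply of fresh nominals. Moreover, uniform interpolants are in the worst case exponentially smaller than Craig interpolants, for which the extended version of [10] gives tight doubly exponential bounds in $\mathcal H$.

**Related Work.** Craig interpolant existence in $\mathcal H$ is coNExpTime-complete [3]. Uniform interpolation over propositional variables, where no nominal is forgotten, is studied in [4]. The size of strongest consequences in modal logics without nominals is studied in [8], where they are called strongest implicates. The closest counterpart of Theorem 2 is the coNExpTime-completeness of conservative extensions in $\mathbf K$ [9]. Hence one nominal adds one exponential.

For ontologies, uniform interpolant existence in $\mathcal{ALC}$ is 2ExpTime-complete [14], and conservative extensions in $\mathcal{ALCQIO}$ are undecidable [13]. The effect of fresh symbols is examined in [11]. There, conservative extensions of $\mathcal{ALCO}$-ontologies are shown to be 3ExpTime-complete when fresh variables are admitted, and fresh nominals are shown to make a related separability problem undecidable. Fresh variables allow [11] to work with functional bisimulations, which is not possible in the setting of Theorem 2.

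## 2 Preliminaries

Formulae of $\mathcal H_@$ are given by
$$\varphi::=\top\mid p\mid a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle R\rangle\varphi\mid @_a\varphi ,$$
where $p$ is a propositional variable, $a$ a nominal, and $R$ a relation symbol. The logic $\mathcal H$ is the @-free fragment. A *model* $\mathcal M$ is a Kripke model with a distinguished *root*, at which formulae are evaluated by default. Each nominal $a$ denotes a point $a^{\mathcal M}$, and $@_a\varphi$ holds if $\varphi$ holds at $a^{\mathcal M}$. We write $\varphi\models\psi$ for local consequence. Both logics have the finite model property, and satisfiability is in PSpace [1, 2].

Fix $\mathcal L\in\{\mathcal H,\mathcal H_@\}$. A *signature* $\sigma$ is a finite set of variables, nominals, and relation symbols. We write $\mathsf{sig}(\varphi)$ for the signature of $\varphi$ and $\mathcal L(\sigma)$ for the set of formulae over $\sigma$.

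**Definition 4.** A formula $\chi\in\mathcal L(\sigma)$ *covers* $\varphi$ (over $\sigma$) if it entails every $\mathcal L(\sigma)$-consequence of $\varphi$. A consequence $\chi\in\mathcal L(\sigma)$ of $\varphi$ is

- a *strongest $\sigma$-consequence* if it covers $\varphi$;
- a *uniform $\sigma$-interpolant* if it entails every consequence $\psi\in\mathcal L$ of $\varphi$ with $\mathsf{sig}(\psi)\cap\mathsf{sig}(\varphi)\subseteq\sigma$;
- a *$k$-uniform $\sigma$-interpolant* if it entails every such $\psi$ that has at most $k$ nominals outside $\sigma$.

We treat both problems of Theorem 2 as instances of the *cover problem*:

**Input:** $\varphi_1,\varphi_2\in\mathcal L$ and a signature $\sigma$.
**Question:** Does some $\mathcal L(\sigma)$-consequence of $\varphi_1$ cover $\varphi_2$?

For the first problem take $\varphi_1=\varphi_2=\varphi$. For the second take $\varphi_1=\chi$, $\varphi_2=\chi\wedge\psi$, and $\sigma=\mathsf{sig}(\chi)$. By adding tautologies, we assume that each input formula contains all symbols of $\sigma$ and has each of its nominals as a subformula. The number $n\geq2$ bounds the size of the input formulae.

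A *$\sigma$-model* interprets only $\sigma$. Edges, paths, and distances refer to the relations in $\sigma$ unless stated otherwise. Let $C$ be the set of nominals in $\sigma$. The points $c^{\mathcal M}$ with $c\in C$ are *named*, and all others are *anonymous*. The root and the named points are the *sources*. A *$\sigma$-literal* is a variable or nominal from $\sigma$ or its negation.

We write $x\sim y$ for bisimilarity with respect to the relations, variables, and nominals in $\sigma$, and $x\sim_jy$ for bisimilarity up to depth $j$. For models, $\mathcal M\approx\mathcal N$ means that the roots are bisimilar and, if $\mathcal L=\mathcal H_@$, that also $c^{\mathcal M}\sim c^{\mathcal N}$ for all $c\in C$. The relation $\approx_j$ is defined likewise. It preserves $\mathcal L(\sigma)$-formulae of modal depth at most $j$, and each of its finitely many classes is defined by such a formula.

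A $\sigma$-model is *reduced* if no two distinct points are bisimilar. The quotient $\mathcal M/{\sim}$ is reduced, and $\mathcal M/{\sim}\approx\mathcal M$. The set $\mathsf{vis}(\mathcal M)$ of *visible* nominals is $C$ if $\mathcal L=\mathcal H_@$. If $\mathcal L=\mathcal H$, it consists of those $c\in C$ for which $c^{\mathcal M}$ is reachable from the root. Finally, let
$$K(\varphi)=\{\mathcal M\mid\mathcal M\text{ is a finite $\sigma$-model and }\mathcal M\approx\mathcal N\text{ for some }\mathcal N\models\varphi\}.$$

**Lemma 5.** *Let $\chi\in\mathcal L(\sigma)$. Then $\varphi\models\chi$ iff $\chi$ holds throughout $K(\varphi)$. Moreover, $\chi$ covers $\varphi$ iff all finite $\sigma$-models of $\chi$ belong to $K(\varphi)$.*

*Proof.* The first equivalence and the "if" direction of the second follow from invariance and the finite model property. Suppose that $\chi$ covers $\varphi$ and that $\mathcal M\models\chi$ is finite. By compactness, $\varphi$ and the $\mathcal L(\sigma)$-theory of $\mathcal M$ have a common model $\mathcal N$, which we can take to be $\omega$-saturated. Modally equivalent points of saturated models are bisimilar [5, Section 2.5], so $\mathcal M\approx\mathcal N$. ∎

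## 3 Warm-Up: Making Nominals Positive

Let $A$ be the set of nominals of $\varphi$ outside $\sigma$. An *assignment* in a $\sigma$-model $\mathcal M$ is a map $g$ from $A$ to its points, and $\mathcal M[g]$ is the resulting expansion. Call $g$ *local* if each of its values is within distance $n^2$ of a source. We describe $K(\varphi)$ by formulae over $\sigma\cup A$ in which the nominals from $A$ are never negated. We use types and nominal cases much as in [10].

The *type* $\mathsf{tp}(x)$ of a point consists of the subformulae of $\varphi$, and negations thereof, that are true at $x$. Write $t\rightsquigarrow_Rt'$ if $\xi\in t'$ implies $\langle R\rangle\xi\in t$ for all subformulae $\langle R\rangle\xi$. The *case* of a model $\mathcal N$ is the map $\mathfrak c\colon a\mapsto\mathsf{tp}(a^{\mathcal N})$ on $A\cup C$. Let $T_{\mathfrak c}$ be the set of types realized in models with case $\mathfrak c$.

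A *scenario* is a case $\mathfrak c$ together with a set $B\subseteq A\cup C$ of *active* nominals such that $a\in B$ and $\mathfrak c(a)=\mathfrak c(b)$ imply $b\in B$. Let $T_{\mathfrak c,B}$ consist of the types in $T_{\mathfrak c}$ that contain no inactive nominal.

For $t\in T_{\mathfrak c,B}$, let $\delta_0(t)$ be the conjunction of the $\sigma$-literals in $t$ and the nominals in $A\cap t$. Let $\rho_i(t)$ be $\delta_0(t)$ if $t$ contains a nominal, and $\delta_i(t)$ otherwise. With $t'$ ranging over $T_{\mathfrak c,B}$, set
$$\delta_{i+1}(t)=\delta_0(t)\wedge\bigwedge_{R\in\sigma}\Big([R]\bigvee_{t\rightsquigarrow_Rt'}\rho_i(t')\ \wedge\bigwedge_{\langle R\rangle\xi\in t}\langle R\rangle\bigvee_{t\rightsquigarrow_Rt',\ \xi\in t'}\rho_i(t')\Big).$$
For $V\subseteq C$, let $\alpha_V$ be the disjunction of the formulae
$$\delta_n(t_0)\wedge\bigwedge_{a\in B}@_a\delta_n(\mathfrak c(a))$$
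over all scenarios with $V\subseteq B$ and all $t_0\in T_{\mathfrak c,B}$ that contain $\varphi$. It has size $2^{O(n^2)}$ and can be computed in exponential time.

**Lemma 6.** *Let $\mathcal M$ be a finite $\sigma$-model.*

1. *If $\mathcal M[g]\models\alpha_V$ for some $g$ and some $V\supseteq\mathsf{vis}(\mathcal M)$, then $\mathcal M\in K(\varphi)$.*
2. *If $\mathcal M\in K(\varphi)$ is reduced, then $\mathcal M[g]\models\alpha_{\mathsf{vis}(\mathcal M)}$ for some local $g$.*

*Proof.* (1) Let the disjunct for $\mathfrak c,B,t_0$ be true. We build a model $\mathcal N$ with three kinds of points:

- the types in $T_{\mathfrak c}$;
- the triples $(t,v,i)$ such that $t\in T_{\mathfrak c,B}$ contains no nominal, $0\le i\le n$, and $\mathcal M[g],v\models\delta_i(t)$;
- the anonymous points of $\mathcal M$.

A nominal $a$ denotes $\mathfrak c(a)$. If $a$ is active, we also regard this point as the triple $(\mathfrak c(a),a^{\mathcal M[g]},n)$. This is unambiguous because $\delta_0(\mathfrak c(a))$ holds at $a^{\mathcal M[g]}$. Variables are interpreted according to the types, and as in $\mathcal M$ on points of the third kind.

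If $v$ satisfies $\rho_i(t)$, let $[t,v,i]$ be the point $(t,v,n)$ if $t$ contains a nominal, and $(t,v,i)$ otherwise. The root is $[t_0,r,n]$, where $r$ is the root of $\mathcal M$. The edges are as follows.

- A point with type $t$ has $R$-edges to all types $t'\in T_{\mathfrak c}$ with $t\rightsquigarrow_Rt'$, provided that $R\notin\sigma$ or the point is not a triple.
- For $R\in\sigma$, a triple $(t,v,i+1)$ has $R$-edges to all $[t',v',i]$ with $t\rightsquigarrow_Rt'$ and $vRv'$.
- For $R\in\sigma$, a triple $(t,v,0)$ and an anonymous point $v$ have $R$-edges to the $R$-successors of $v$ in $\mathcal M$. Here a named successor is read as $\mathfrak c(c)$ for some $c\in C$ naming it.

By induction on subformulae $\xi$, a point with type $t$ satisfies $\xi$ iff $\xi\in t$, where for triples $(t,v,i)$ we assume that $\xi$ has modal depth at most $i$. Indeed, the edges concerned respect $\rightsquigarrow_R$, witnesses for diamonds are supplied by $T_{\mathfrak c}$ or by $\delta_i$, and $@_a\xi\in t$ iff $\xi\in\mathfrak c(a)$. Hence $\mathcal N\models\varphi$.

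Consider the points $v$ of $\mathcal M$ that are reachable from $r$ or from a visible nominal. Relate each such $v$ to all triples $(t,v,i)$ and, if it is anonymous, to itself. Since visible nominals are active, this relation is a bisimulation; the box conjuncts of $\delta_{i+1}$ ensure that all successors of $v$ are matched. Thus $\mathcal M\approx\mathcal N$.

(2) Let $\mathcal M\approx\mathcal N\models\varphi$ and $V=\mathsf{vis}(\mathcal M)$. Every point $x$ of $\mathcal N$ that is reachable from the root or from some $c^{\mathcal N}$ with $c\in V$ is bisimilar to exactly one point $f(x)$ of $\mathcal M$. The map $f$ is a bisimulation.

Let $\mathfrak c$ be the case of $\mathcal N$. Let $B\subseteq A\cup C$ be the least set containing $V$ and every nominal whose point is within distance $n$ of the root or of some $b^{\mathcal N}$ with $b\in B$. Set $g(a)=f(a^{\mathcal N})$ for $a\in A\cap B$, and map the rest of $A$ to the root. There are at most $n$ nominals, so $g$ is local. Induction on $i\le n$ gives:

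(†) If $x$ is within distance $n-i$ of the root or of an active nominal, then $\mathsf{tp}(x)\in T_{\mathfrak c,B}$ and $\mathcal M[g],f(x)\models\delta_i(\mathsf{tp}(x))$.

Taking $i=n$ yields a true disjunct of $\alpha_V$. ∎

## 4 Strongest Consequences in Hybrid Logics

Fix an instance $\varphi_1,\varphi_2,\sigma$ of the cover problem. Let $\alpha^1_V$ and $\alpha^2_V$ be the formulae of Section 3 for $\varphi_1$ and $\varphi_2$. We denote assignments for the former by $g$ and for the latter by $z$. In this section, $A$ is the set of nominals of $\varphi_2$ outside $\sigma$. Set
$$e=n^2+n,\qquad h=(n+2)(e+1),\qquad D_0=e+h,\qquad D=(n+1)D_0 .$$
Under a local assignment, $\alpha^2_V$ inspects only points within distance $e$ of the sources.

### 4.1 Spreading Models

An anonymous point is *high* if it starts an infinite path of anonymous points, and *low* otherwise. Both properties are invariant under $\sim$, and low points have no high successors. A finite $\sigma$-model is *extensional* if no two distinct low points are bisimilar.

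Let $\mathcal M$ be a finite $\sigma$-model. A *walk* of length $l$ is a sequence
$$s\,(R_1,v_1,j_1)\cdots(R_l,v_l,j_l),$$
where $s$ is a source, $sR_1v_1\cdots R_lv_l$ is a path, all $v_i$ are anonymous, and $j_i\in\{0,\dots,n\}$. Walks of length $0$ are identified with the sources.

The *spread* $\mathcal M^\circ$ has as its points the low points of $\mathcal M$ and the walks in which all $v_i$ are high. Its root is that of $\mathcal M$. A low point is a *copy* of itself, and a walk is a copy of its last point. Copies inherit the $\sigma$-literals of their originals. If $x$ is a copy of $v$ and $vRu$, then $x$ has $R$-edges to all $x(R,u,j)$ if $u$ is high, and to $u$ otherwise. Every copy is bisimilar to its original.

Given an assignment $z$ in $\mathcal M^\circ$, call a point *free* unless it is a high walk that is a prefix of, or equal to, some $z(a)$. Since $|A|\le n$, we have:

(F) If $x$ is a copy of $v$ and $vRu$, then some $R$-successor of $x$ is a free copy of $u$.

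Let $\mathsf{vis}^\circ(\mathcal M)$ be $C$ if a high point is reachable from the root, and $\mathsf{vis}(\mathcal M)$ otherwise.

**Definition 7.** A finite $\sigma$-model $\mathcal M$ is *robust* if $\mathcal M^\circ[z]\models\alpha^2_{\mathsf{vis}^\circ(\mathcal M)}$ for some local $z$. It is *tame* if it is reduced and has a set $P$ of at most $n+2$ points, including the sources, such that every path avoiding $P$ has at most $e$ points.

For instance, let $\varphi_2=\langle R\rangle a\wedge\langle S\rangle a$, and let the root have a single successor $v$, reached by both $R$ and $S$. If $v$ has no successors, the model is robust. If $v$ carries a loop, the spread separates the $R$-successors of the root from its $S$-successors, and the model is not robust.

**Theorem 8.** *The following are equivalent:*

1. *some $\mathcal L(\sigma)$-consequence of $\varphi_1$ covers $\varphi_2$;*
2. *every extensional model in $K(\varphi_1)$ is robust;*
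3. *every tame model in $K(\varphi_1)$ is robust;*
4. *some $\mathcal L(\sigma)$-consequence of $\varphi_1$ of modal depth at most $D$ covers $\varphi_2$.*

The implications $(2)\Rightarrow(3)$ and $(4)\Rightarrow(1)$ are trivial. The next lemma gives $(1)\Rightarrow(2)$.

**Lemma 9.** *If $\chi$ covers $\varphi_2$, then every extensional model $\mathcal M$ of $\chi$ is robust.*

*Proof.* Let $\ell$ exceed $e$ and the modal depth of $\chi$, and let $N=\ell+|\mathcal M|+2$. Let $x_1,\dots,x_m$ be the walks of length $\ell$ in $\mathcal M^\circ$. Delete all longer walks and all edges leaving the $x_i$. Attach to $x_i$ a path of $iN$ new anonymous points, the last of which has an edge to every named point. The resulting finite model $\mathcal M^*$ satisfies $\mathcal M^*\approx_\ell\mathcal M$ and $\mathsf{vis}(\mathcal M^*)=\mathsf{vis}^\circ(\mathcal M)$.

We claim that distinct points inherited from $\mathcal M^\circ$ are not bisimilar in $\mathcal M^*$. A named point is bisimilar only to itself. Low points of $\mathcal M$ keep their outgoing edges, so any two that are bisimilar in $\mathcal M^*$ are bisimilar in $\mathcal M$, and hence equal.

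For the remaining points, consider the *height* of an anonymous point: the maximal number of points on an anonymous path starting there. Height is invariant under $\sim$. Low points of $\mathcal M$ have height below $N$. A walk $x$ of length $l$ that is high in $\mathcal M^\circ$ has height $iN+(\ell-l+1)$ in $\mathcal M^*$, where $i$ is maximal such that $x_i$ extends or equals $x$. This number determines $i$ and $l$, and thus $x$. The claim follows.

The quotient $\mathcal M^*/{\sim}$ satisfies $\chi$, so it belongs to $K(\varphi_2)$. By Lemma 6(2), it satisfies $\alpha^2_{\mathsf{vis}^\circ(\mathcal M)}$ under a local assignment. Lift this to a local assignment $z$ in $\mathcal M^*$. Within distance $e$ of the sources, $\mathcal M^*$ coincides with $\mathcal M^\circ$, and the quotient map is injective by the claim. Hence $\mathcal M^\circ[z]\models\alpha^2_{\mathsf{vis}^\circ(\mathcal M)}$. ∎

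For $(3)\Rightarrow(4)$ we use a second unravelling. Let $\mathcal M\in K(\varphi_1)$ be reduced, and take $g$ from Lemma 6(2). Let $P_0$ consist of the sources and the values of $g$, so that $|P_0|\le n+1$. For $\ell\ge n$, the *layering* $\mathcal M^\ell$ has $P_0$ as layer $0$, a copy $(v,i)$ of each $v\notin P_0$ in each layer $i\in\{1,\dots,\ell\}$, and one further anonymous point $\infty$.

Let $\pi$ be the projection of the layers to $\mathcal M$. A point $x$ has the $\sigma$-literals of $\pi(x)$. If $x$ is in layer $i<\ell$ and $\pi(x)Ru$, then $x$ has an $R$-edge to $u$ if $u\in P_0$, and to $(u,i+1)$ otherwise. The points of layer $\ell$ and the point $\infty$ have an $R$-edge to $\infty$ for every $R\in\sigma$.

Each point of $P_0$ is bisimilar to its original up to depth $\ell$, also with respect to the nominals interpreted by $g$. Moreover, $\mathsf{vis}(\mathcal M^\ell)\subseteq\mathsf{vis}(\mathcal M)$. So $\mathcal M^\ell\in K(\varphi_1)$ by Lemma 6(1). Since paths lift along the quotient map, the classes of $P_0\cup\{\infty\}$ witness that $\mathcal M^e/{\sim}$ is tame.

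**Lemma 10.** *Suppose that every tame model in $K(\varphi_1)$ is robust. If $\mathcal M\in K(\varphi_1)$ and $\mathcal M'$ is a finite $\sigma$-model with $\mathcal M'\approx_D\mathcal M$, then $\mathcal M'\in K(\varphi_2)$.*

*Proof.* We may assume that both models are reduced.

*Step 1: aligning the sources.* We arrange that all corresponding sources of $\mathcal M$ and $\mathcal M'$ are related by $\sim_{D_0}$. For $\mathcal H_@$ this is given, so let $\mathcal L=\mathcal H$.

If $c\in\mathsf{vis}(\mathcal M^{D_0})$, then projecting a shortest path shows that $c^{\mathcal M}$ is within distance $nD_0$ of the root. Hence $c^{\mathcal M}\sim_{D_0}c^{\mathcal M'}$. Take the part of $\mathcal M^{D_0}$ reachable from its root and add a disjoint copy of $\mathcal M'$. For each $c\in\mathsf{vis}(\mathcal M^{D_0})$, delete $c^{\mathcal M'}$ and redirect its incoming edges to the point of $c$ in the first part. The other nominals in $C$ are interpreted in the second part.

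The result belongs to $K(\varphi_1)$, since its reachable part is that of $\mathcal M^{D_0}$. By induction on $j\le D_0$, each surviving point of $\mathcal M'$ is $\sim_j$-related to its original. So we can replace $\mathcal M$ by the quotient of this model.

*Step 2: matching the low points.* For a named point $x$, let $\mathsf{sh}(x)$ be the conjunction of its $\sigma$-literals. For a low point $x$, let it be the conjunction of its $\sigma$-literals and
$$\bigwedge_{R\in\sigma}\Big(\bigwedge_{xRy}\langle R\rangle\mathsf{sh}(y)\wedge[R]\bigvee_{xRy}\mathsf{sh}(y)\Big).$$
By induction, at most one point of the reduced model $\mathcal M'$ satisfies $\mathsf{sh}(x)$.

For $x'$ in $\mathcal M'$, write $x\preceq_jx'$ if

- $x$ and $x'$ satisfy the same $\sigma$-literals;
- $x'$ satisfies $\mathsf{sh}(x)$, unless $x$ is high;
- when $j>0$, the back and forth conditions hold with successors related by $\preceq_{j-1}$.

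We have ${\preceq_j}\subseteq{\preceq_{j-1}}$, and these relations are preserved when $x$ is replaced by a bisimilar point.

An anonymous path from a low point of $\mathcal M^e$ repeats no point, so it has at most $h$ points. It uses no edge leaving layer $e$. Hence for a low or named $x$ in the layers of $\mathcal M^e$, the formula $\mathsf{sh}(x)$ has depth at most $h$ and holds at $\pi(x)$. By induction on $j$, if $x$ is in layer $i\le e-j$ and $\pi(x)\sim_{j+h}x'$, then $x\preceq_jx'$.

Let $\mathcal M_1=\mathcal M^e/{\sim}$. We have shown that each source of $\mathcal M_1^\circ$ is $\preceq_e$-related to the corresponding source of $\mathcal M'$.

*Step 3: transferring the assignment.* The model $\mathcal M_1\in K(\varphi_1)$ is tame. So $\mathcal M_1^\circ[z]\models\alpha^2_V$ for $V=\mathsf{vis}^\circ(\mathcal M_1)$ and some local $z$.

Let $f$ map the sources of $\mathcal M_1^\circ$ to the corresponding sources of $\mathcal M'$. Using the forth condition, extend $f$ to all non-free walks so that edges between consecutive prefixes are preserved and $x\preceq_{e-l}f(x)$ for walks of length $l$. For a low value $x$ of $z$, let $f(x)$ be the unique point with $x\preceq_nf(x)$. This point exists by locality. Set $z'=f\circ z$.

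We claim the following for every @-free subformula $\gamma$ of $\alpha^2_V$ of depth at most $j\le n$. If $x\preceq_jx'$, if $x$ is free or $x'=f(x)$, and if $\mathcal M_1^\circ[z],x\models\gamma$, then $\mathcal M'[z'],x'\models\gamma$. The proof is by induction on $\gamma$, and three cases need an argument.

- Let $\gamma=a\in A$, so $x=z(a)$. If $x$ is high, it is not free, and $x'=f(x)$ by assumption. Otherwise $x'=f(x)$ because both satisfy $\mathsf{sh}(x)$.
- Let $\gamma=\langle R\rangle\gamma'$, with witness $y$. If $y$ is free, use the forth condition. Otherwise $x$ is non-free or named. In both cases $x'=f(x)$, and $f(y)$ is a witness in $\mathcal M'$.
- Let $\gamma=[R]\gamma'$. Each $R$-successor $y'$ of $x'$ satisfies $y\preceq_{j-1}y'$ for some $R$-successor $y$ of $x$. By (F), we can choose $y$ free.

Applying the claim at the sources and at the values of $z$ gives $\mathcal M'[z']\models\alpha^2_V$.

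By Lemma 6(1), it remains to show that $\mathsf{vis}(\mathcal M')\subseteq V$. This is only in question when $\mathcal L=\mathcal H$ and the root of $\mathcal M_1$ reaches no high point. Then every reachable point of $\mathcal M'$ satisfies $\mathsf{sh}(x)$ for some reachable $x$ in $\mathcal M_1$. This follows by induction along paths, using the boxes in $\mathsf{sh}(x)$ when $x$ is low and $\preceq_1$ when $x$ is named. Hence $\mathsf{vis}(\mathcal M')\subseteq\mathsf{vis}(\mathcal M_1)=V$. ∎

Under condition (3), take the disjunction of the formulae defining the $\approx_D$-classes that meet $K(\varphi_1)$. By Lemmas 5 and 10, it witnesses (4). This proves Theorem 8.

In particular, if $\varphi$ has a strongest consequence, then the conjunction of its finitely many non-equivalent $\mathcal L(\sigma)$-consequences of depth at most $D=O(n^4)$ is one. This conjunction is computable.

### 4.2 Pruning Counterexamples

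A tame model can have non-elementarily many points. To shrink it we use a version of Monien's branching argument for representative families [15].

**Lemma 11.** *Let $(\Phi_u)_{u\in U}$ be positive Boolean combinations of inequalities $z(a)\ne x$ with $a\in A$, each mentioning at most $s$ points $x$. There is $U'\subseteq U$ with $|U'|\le(ns+1)^n$ such that every $z$ satisfying some $\Phi_u$ satisfies some $\Phi_{u'}$ with $u'\in U'$.*

*Proof.* Let a partial assignment satisfy all inequalities on nominals outside its domain. We build a tree of partial assignments, starting from the empty one. At a node $y$, choose some $u_y$ such that $y$ satisfies $\Phi_{u_y}$, if there is one. In that case, the children of $y$ extend it by mapping one more nominal to a point mentioned in $\Phi_{u_y}$. The tree has at most $(ns+1)^n$ nodes. Let $U'$ consist of the chosen $u_y$.

Suppose that $z$ satisfies some $\Phi_u$, and take a maximal node $y\subseteq z$. By positivity $y$ satisfies $\Phi_u$, so $u_y$ is defined. By maximality, $y$ and $z$ agree on all inequalities in $\Phi_{u_y}$. Hence $z$ satisfies $\Phi_{u_y}$. ∎

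**Lemma 12.** *Suppose that some tame $\mathcal M\in K(\varphi_1)$ is not robust. Then there is an extensional, non-robust $\mathcal M'$ of size $2^{2^{n^{O(1)}}}$ with $\mathcal M'[g]\models\alpha^1_{\mathsf{vis}(\mathcal M')}$ for some $g$.*

*Proof.* Take $g$ with $\mathcal M[g]\models\alpha^1_{\mathsf{vis}(\mathcal M)}$, and add its values to the set $P$ witnessing tameness. At each point $v$, we *protect* the following outgoing edges:

- one witness for each diamond subformula of $\alpha^1_{\mathsf{vis}(\mathcal M)}$ true at $v$ in $\mathcal M[g]$;
- one edge to a high point, if $v$ is high;
- the first edge of a shortest path to each named point, and to the set of high points, where such an edge exists.

There are at most exponentially many protected edges per point. Any submodel that contains $P$ and all protected edges leaving its points still satisfies $\alpha^1_{\mathsf{vis}(\mathcal M)}$ under $g$. Its points remain high or low as in $\mathcal M$, and $\mathsf{vis}$ and $\mathsf{vis}^\circ$ are unchanged.

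Let $\beta$ be the negation normal form of $\neg\alpha^2_{\mathsf{vis}^\circ(\mathcal M)}$, and let $\Gamma$ be the set of its @-free subformulae. In these, the nominals from $A$ occur only in literals $\neg a$, which we treat as atoms. By assumption, $\mathcal M^\circ[z]\models\beta$ for all local $z$.

*Step 1: markings.* Borrowing from modal transition systems [12], we mark some edges of $\mathcal M$ as *may-edges*, and some of these as *must-edges*. The edges of $\mathcal M^\circ$ inherit the marks. We now evaluate formulae in $\mathcal M^\circ[z]$ with diamonds ranging over must-edges and boxes over may-edges. Initially all edges are must-edges.

For every marking and every $z$, a formula from $\Gamma$ that holds at some copy of $v$ holds at all free copies of $v$. This is trivial unless $v$ is high. For high $v$ it follows by induction on the formula, since a free copy of $v$ satisfies every $\neg a$ and has only free successors.

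For $u\notin P$, let $S_u$ be the set of points reachable from $u$ by paths of may-edges that avoid $P$. For $u\in P$, let $S_u=\emptyset$. Let $\gamma\in\Gamma$, and unfold its semantics at a free copy of $u$ until a copy of a point in $P$ is met. This expresses the truth of $\gamma$ at the free copies of $u$ by a positive Boolean combination $\Phi_{u,\gamma}$, independent of $z$, of

- inequalities $z(a)\ne x$ with $x\in S_u$ low, and
- statements "$\gamma'$ holds at the free copies of $w$" with $w\in P$ and $\gamma'\in\Gamma$.

*Step 2: selecting edges.* The *rank* of $v\notin P$ is the maximal number of points on a path in $\mathcal M$ that starts at $v$ and avoids $P$. Points of $P$ have rank $e+1$. We process the points one at a time, in order of increasing rank. The process depends on a number $\kappa\ge1$, which we fix in Step 3.

When $v$ is processed, the sets $S_u$ for its successors $u$ are already final. Let $s$ bound their size. For each $\langle R\rangle\gamma\in\Gamma$ and each of the $2^{|P||\Gamma|}$ truth assignments to statements of the second kind, apply Lemma 11 to the formulae $\Phi_{u,\gamma}$ with $vRu$. *Select* the $R$-edges to the resulting representatives, and also select all protected edges leaving $v$.

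If at most $\kappa$ edges leaving $v$ are unselected, we change nothing. Otherwise we say that $v$ is *cut*. In that case the selected edges remain must-edges, and a *pool* of $\kappa$ unselected edges remain may-edges only. All other edges leaving $v$ lose both marks.

For every $z$, each formula from $\Gamma$ that was true at a point of $\mathcal M^\circ$ before this step is true there afterwards. We show this by induction on the formula. The only case that needs an argument is $\langle R\rangle\gamma$ at a copy $x$ of $v$. Before the step, $\gamma$ held at some copy of an $R$-successor $u$ of $v$, and hence at its free copies. So $\Phi_{u,\gamma}$ was true, and therefore $\Phi_{u',\gamma}$ was true for a selected $R$-successor $u'$. By (F), $x$ has a must-edge to a free copy of $u'$. This copy still satisfies $\gamma$ by the induction hypothesis.

Consequently, $\beta$ holds under the final marking for every local $z$.

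*Step 3: counting.* There is a number $Q=2^{2^{n^{O(1)}}}$, independent of $\kappa$, such that processing $v$ with bound $s\ge1$ leaves at most $Q\kappa s^{n+1}$ points in the union of $\{v\}$ and the sets $S_u$ for may-successors $u$ of $v$. By induction, this union has size at most $(Q\kappa)^{(n+2)^j}$ for points of rank $j$. Let $W'$ be the set of points reachable from $P$ by may-edges. Then
$$|W'|\le|P|\,(Q\kappa)^{(n+2)^{e+1}}.$$
Hence $\log_2|W'|\le b\,(1+\log_2\kappa)$ for an integer $b=2^{n^{O(1)}}$ independent of $\kappa$, and we may take $b\geq8$. Choosing $\kappa=b^2$ gives $|W'|<2^\kappa$.

*Step 4: restoring extensionality.* The model $\mathcal M'$ has domain $W'$. It contains all must-edges leaving these points and, at each cut low point, a subset of the pool.

Low points that are not cut keep all their edges. As $\mathcal M$ is reduced, any two of them differ in their literals or in their sets of outgoing edges, viewed as pairs (relation, target). For the cut low points, choose the subsets of the pools one after another, so that each new set of outgoing edges differs from those of all uncut or previously treated low points. This is possible because $2^\kappa>|W'|$.

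Now any two low points of $\mathcal M'$ differ in literals or edges. Their successors are low or named, so induction on height shows that they are not bisimilar. Thus $\mathcal M'$ is extensional.

The spread $(\mathcal M')^\circ$ is a submodel of $\mathcal M^\circ$. It contains every must-edge leaving its points, and it contains only may-edges. Every local $z$ in $(\mathcal M')^\circ$ is local in $\mathcal M^\circ$, so $(\mathcal M')^\circ[z]\models\beta$ in the ordinary sense. Hence $\mathcal M'$ is not robust. ∎

**Theorem 13.** *The cover problem is in coN2ExpTime.*

*Proof.* By Theorem 8 and Lemmas 6 and 12, the answer is negative iff there are $\mathcal M'$ and $g$ as in Lemma 12. Guess them, and verify extensionality and $\alpha^1_{\mathsf{vis}(\mathcal M')}$. The part of $(\mathcal M')^\circ$ within distance $e$ of the sources has doubly exponential size, and there are doubly exponentially many local assignments. Verify non-robustness by trying them all. ∎

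## 5 Strongest Consequences: Lower Bound

**Theorem 14.** *Both problems of Theorem 2 are coN2ExpTime-hard, already for inputs in $\mathcal H$ with a single nominal.*

*Proof.* There is a finite set of tiles, with horizontal and vertical matching relations $J_1$ and $J_2$, for which the following problem is N2ExpTime-complete [6, Theorem 6.1.2]. Given tiles $t_0,\dots,t_{n-1}$, is there a tiling of the $2^{2^n}\times2^{2^n}$ torus with $t_j$ at $(j,0)$ for all $j<n$?

Let $m=n+1$ and $I=[0,2^m)$, with lower half $I_1$ and upper half $I_2$. A subset of $I$ encodes a cell: its two halves give the coordinates in binary, least significant bit first. The signature $\sigma$ consists of

- relations $R,S,E$, and relations $X_0,\dots,X_m,Y_1,Y_2$ called *registers*;
- variables $p_1,\dots,p_m$ and $f_0,\dots,f_{m-1}$, and one variable for each tile.

The only nominal is $a\notin\sigma$.

Let $\mathsf{pos}_i$ say that $p_1,\dots,p_m$ spell $i\in I$. Let $\mathsf{word}$ say that a point satisfies no variable of $\sigma$ and has only $S$-successors, and that these have no successors and satisfy no variables of $\sigma$ other than the $p_k$. Such a *word point* *holds* the set of those $i$ for which it satisfies $\langle S\rangle\mathsf{pos}_i$. Two word points are bisimilar iff they hold the same set.

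For a register $Z$, write $Z(i)$ for $\langle Z\rangle\langle S\rangle\mathsf{pos}_i$. Put $X=X_m$ and $\Box=[R]^{m+1}$. Points reached from the root by $m-j$ $R$-steps have *level* $j$, and points reached by $m+1$ $R$-steps are *leaves*. Consider the following clauses, for $i\in I$, $j<m$, and $k\in\{1,2\}$.

1. Every leaf carries exactly one tile and, for every register $Z$, satisfies $\langle Z\rangle\top\wedge[Z]\mathsf{word}\wedge(Z(i)\to[Z]\langle S\rangle\mathsf{pos}_i)$.
2. $\Box(X_j(i)\leftrightarrow X(i))$ if $i<2^j$, and $\Box\neg X_j(i)$ otherwise.
3. At every leaf, $Y_k(i)$ and $X(i)$ differ iff $i\in I_k$ and either $i=\min I_k$ or $X(i-1)\wedge\neg Y_k(i-1)$ holds.
4. $[R]^m(\langle R\rangle X(0)\wedge\langle R\rangle\neg X(0))$.
5. $[R]^{m-j}(\langle R\rangle^{j+1}X(i)\to[R]^{j+1}X(i))$ if $i\ge2^j$.
6. $\Box(f_j\to(X(i)\leftrightarrow X(i+2^j)))$ if $i<2^j$.
7. $[R]^{m-j-1}\langle R\rangle[R]^{j+1}(f_j\vee[X_j]\neg a)$.
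8. $\Box(t\to[Y_k]\neg a)\vee\Box(t'\to[X]\neg a)$ for all $(t,t')\notin J_k$.
9. For $l<n$, every leaf with an $X$-successor holding the cell $(l,0)$ carries $t_l$.

A model is *perfect* if all clauses hold whenever $a$ is read as a variable denoting a bisimilarity class. Since $a$ occurs only negatively, the clauses then also hold when $a$ denotes a subset of a class. Hence perfection is invariant under $\approx$.

By clause 1, each register holds a single set at each leaf. By clauses 2 and 3, $X_j$ holds $X\cap[0,2^j)$, and $Y_1,Y_2$ hold the right and upper neighbours of the cell $X$.

**Claim 15.** *There is a finite perfect model iff there is a tiling.*

Suppose that a model is perfect. We show by induction on $j\le m$ that for every point $v$ of level $j$ and every $u\subseteq[0,2^j)$, some leaf below $v$ has $X_j=u$. Clause 4 gives the case $j=0$.

Let $v$ have level $j+1$, and let $u,u'\subseteq[0,2^j)$. By clause 7, $v$ has an $R$-successor, so by induction some word point holds $u'$. Let $a$ denote its class, and take an $R$-successor $v'$ of $v$ as in clause 7. By induction, some leaf below $v'$ has $X_j=u'$. This leaf must satisfy $f_j$. By clause 6, its block $X\cap[2^j,2^{j+1})$ is $2^j+u'$. By clause 5, all leaves below $v'$ have this block, and by induction one of them has $X_j=u$. This completes the induction.

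For every cell we can thus choose a leaf holding it in $X$, and assign the tile of that leaf to the cell. Clause 8, with $a$ denoting the word points that hold the neighbouring cell, gives the matching conditions. Clause 9 gives the initial condition.

Conversely, given a tiling, take the tree whose points of level $j$ are the subsets of $[2^j,2^m)$ and whose leaves are the subsets of $I$. An $R$-successor extends its parent by the next lower block of bits. Give each leaf its tile and the required word points, and make $f_j$ true exactly where the two blocks compared in clause 6 agree. For clause 7, if $a$ denotes the word points holding some $u'\subseteq[0,2^j)$, choose the successor with block $2^j+u'$. Otherwise choose any successor. The other clauses are immediate, and the claim follows.

We now express the failure of a clause by a formula $\psi$ of polynomial size. Take $2m$ variables outside $\sigma$ that spell two numbers $i,i'\in I$. The second supplies $i-1$ in clause 3 and $i+2^j$ in clause 6. The formula $\psi$ says that these variables keep their values along all prefixes of paths labelled $R^{m+1}ZS$, for registers $Z$, and that some clause fails for these values. Here $\mathsf{pos}_i$ and $\mathsf{pos}_{i'}$ become bitwise comparisons, and the side conditions on $i,i'$ become propositional formulae.

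No model of $\psi$ is perfect. Conversely, let $\mathcal M$ be finite and not perfect. Then $\mathcal M/{\sim}$ expands to a model of $\psi$: interpret $a$ as the offending class and the new variables as constants. So $K(\psi)$ consists exactly of the finite $\sigma$-models that are not perfect. Let $\chi$ be a tautology with signature $\sigma$. By Lemma 5, $\chi\wedge\psi$ is a conservative extension of $\chi$ iff there is no tiling.

For the existence problem, let
$$\varphi=\psi\vee\langle E\rangle(a\wedge\langle E\rangle a).$$
If there is no tiling, then $\top$ is a strongest $\sigma$-consequence of $\varphi$. If there is one, take the perfect tree above. Adding an $E$-edge from the root to a new point with an $E$-loop gives a model in $K(\varphi)$. Adding instead an $E$-path of length $\ell$ gives a $\approx_\ell$-equivalent model. The latter is perfect and has no infinite $E$-path, so it is not in $K(\varphi)$. As $\ell$ is arbitrary, Lemma 5 shows that $\varphi$ has no strongest $\sigma$-consequence. ∎

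This completes the proof of Theorem 2.

## 6 Uniform Interpolants

### 6.1 Boundedly Many Fresh Nominals

**Theorem 16.** *Given $\varphi\in\mathcal L$, $\sigma$, and $k$, it is decidable whether $\varphi$ has a $k$-uniform $\sigma$-interpolant.*

*Proof.* Every such interpolant is a strongest consequence. So we first decide whether a strongest consequence $\chi$ exists, and compute it. Let $\sigma^+$ extend $\sigma$ by a fresh relation symbol $F$, a fresh variable $q$, and $k$ fresh nominals. We claim that $\chi$ is $k$-uniform iff it covers $\varphi$ over $\sigma^+$. The latter is decidable by Theorem 13.

Only the "if" direction needs proof. Let $\varphi\models\psi$, with $\psi$ as in the definition of $k$-uniformity. After renaming, its fresh nominals belong to $\sigma^+$, and it contains neither $F$ nor $q$. Replacing a fresh variable by $\langle G\rangle\top$ for a new relation symbol $G$ does not affect entailment from $\varphi$ or $\chi$. So assume that the remaining fresh symbols are relation symbols $G_1,\dots,G_r$.

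Obtain $\psi^*\in\mathcal L(\sigma^+)$ by reading $G_j$ as "follow an $F$-path through exactly $j$ intermediate points satisfying $q$ to a point satisfying $\neg q$". As the $G_j$ do not occur in $\varphi$, we have $\varphi\models\psi^*$, and hence $\chi\models\psi^*$.

Now take any model of $\chi$. Make $q$ false and $F$ empty, and then encode each $G_j$-edge by such a path through new points. The formula $\chi$ remains true, so $\psi^*$ holds. Hence $\psi$ holds in the original model. ∎

A uniform interpolant exists iff a $k$-uniform one exists for every $k$, since all of these are equivalent to the strongest consequence. Thus the existence problem shown undecidable in [10] is, for $\mathcal H$ and $\mathcal H_@$, co-recursively enumerable.

### 6.2 Interpolant Construction

Fresh nominals can describe finite models exactly. This is used for undecidability in [10], and we use it for an upper bound.

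**Lemma 17.** *Let $\chi$ be a uniform $\sigma$-interpolant of $\varphi$, and let $\mathcal M$ be a finite $\sigma$-model of $\chi$. Then $\mathcal M$ is a generated submodel, with the same root, of the $\sigma$-reduct of some $\mathcal N\models\varphi$.*

*Proof.* Take a fresh relation symbol $F$ and a fresh nominal $b_v$ for each point $v$. Let $r$ be the root, and let $\lambda_v$ be the conjunction of the $\sigma$-literals true at $v$. Let $\Delta$ be
$$b_r\wedge\bigwedge_v\langle F\rangle\Big(b_v\wedge\lambda_v\wedge\bigwedge_{u\ne v}\neg b_u\wedge\bigwedge_{R\in\sigma}\big([R]\bigvee_{vRu}b_u\wedge\bigwedge_{vRu}\langle R\rangle b_u\big)\Big).$$
Since $\chi\not\models\neg\Delta$, we have $\varphi\not\models\neg\Delta$. Any model of $\varphi\wedge\Delta$ is, up to isomorphism, as required. ∎

**Theorem 18.** *Given $\varphi\in\mathcal L$ and $\sigma$, one can compute in exponential time a formula that is a uniform $\sigma$-interpolant of $\varphi$ whenever one exists.*

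*Proof.* We use the notation of Section 3. The idea is to replace each forgotten nominal by a description of a path leading to it.

A *skeleton* for a scenario $(\mathfrak c,B)$ with $C\subseteq B$ is a finite forest. Its nodes $x$ carry types $t_x\in T_{\mathfrak c,B}$, and its edges carry relation symbols from $\sigma$. We require the following.

- If $y$ is an $R$-child of $x$, then $t_x\rightsquigarrow_Rt_y$.
- For $a\in B$, the type $\mathfrak c(a)$ labels exactly one node $x_a$.
- The roots are the nodes $x_c$ for $c\in C$ and a node $x_*$, possibly one of these, with $\varphi\in t_{x_*}$.
- Call $x_*$ and the nodes $x_a$ *key nodes*. Every leaf is a key node, and every node $x$ has distance $d(x)<n$ from its nearest key ancestor, which may be $x$ itself.

A skeleton has at most $n(n+1)$ nodes, so there are exponentially many skeletons.

For a formula $\gamma$, obtain $\gamma^\bot$ by replacing each $a\in A$ with some $c\in C\cap\mathfrak c(a)$ if there is one, and with $\bot$ otherwise. Call $\langle R\rangle\xi\in t_x$ *served* if $x$ has an $R$-child $y$ with $\xi\in t_y$. Let $\theta_x$ be the conjunction of

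- the $\sigma$-literals in $t_x$;
- $\langle R\rangle\theta_y$ for each $R$-child $y$ of $x$;
- $\gamma^\bot$ for each box conjunct $\gamma$ of $\delta_{n-d(x)}(t_x)$, and for each of its diamond conjuncts $\gamma$ that belongs to an unserved formula.

Let $\theta$ be the disjunction of $\theta_{x_*}\wedge\bigwedge_{c\in C}@_c\theta_{x_c}$ over all scenarios and skeletons. It can be written down in exponential time. Assume that $\chi$ is a uniform interpolant. We show that $\theta$ and $\chi$ agree on finite models, and hence are equivalent.

*From $\theta$ to $\chi$.* Let $\mathcal M$ satisfy the disjunct for some skeleton. Choosing witnesses gives an edge-preserving map $f$ from the skeleton to $\mathcal M$ such that $f(x_*)$ is the root and each $f(x)$ satisfies $\theta_x$. Set $g(a)=f(x_a)$ for $a\in A\cap B$, and extend $g$ arbitrarily. In $\mathcal M[g]$, each $\gamma^\bot$ above implies $\gamma$, by positivity. By induction from the leaves, $f(x)$ satisfies $\delta_{n-d(x)}(t_x)$. So $\mathcal M[g]\models\alpha_C$. Lemma 6(1) gives $\mathcal M\in K(\varphi)$, and hence $\mathcal M\models\chi$.

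*From $\chi$ to $\theta$.* Let $\mathcal M\models\chi$ be finite, and let $\ell$ exceed the modal depths of $\chi$ and $\theta$. Let $\mathcal F$ be the model of *all* walks in $\mathcal M$ of length at most $\ell$. A walk ending in $v$ has edges to its one-step extensions and to the named successors of $v$. Apart from edges into named points, $\mathcal F$ is a forest whose roots are the sources. It agrees with $\mathcal M$ on $\chi$ and on $\theta$.

Take $\mathcal N\models\varphi$ containing $\mathcal F$ as in Lemma 17. Define $\mathfrak c$, $B$, and $g$ as in the proof of Lemma 6(2), with $V=C$ and $f$ the identity. Then (†) holds.

Consider the sources, the points of active nominals, and their ancestors in the forest, each labelled with its type in $\mathcal N$. By the minimality of $B$, the point of an active nominal is either a source or has a proper key ancestor within distance $n$. So these points form a skeleton. By (†), each node $x$ satisfies $\delta_i(t_x)$ for $i=n-d(x)$, and each successor $y$ of $x$ satisfies $\rho_{i-1}(\mathsf{tp}(y))$.

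Each $\rho_j(t)$ agrees with $\rho_j(t)^\bot$ at named points and at points outside the skeleton. At a named point, both formulae are false if $t$ contains no nominal, and otherwise both are conjunctions of literals with the same values. At a point outside the skeleton, no active nominal holds and all successors are again named or outside the skeleton, so induction on $j$ applies.

An unserved diamond at $x$ has a witness that is not a child of $x$ in the skeleton. Hence the corresponding conjunct of $\theta_x$ holds. For the box conjuncts, note that $x$ has at most $n$ children in the skeleton. Each of them therefore has a bisimilar sibling outside the skeleton, which satisfies the same $\sigma$-formulae. So the box conjuncts hold too. By induction from the leaves, $x$ satisfies $\theta_x$, and thus $\mathcal F\models\theta$.

*Removing @.* If $\mathcal L=\mathcal H$, we may assume by Theorem 8 that $\chi\in\mathcal H(\sigma)$ has depth at most $D$. Let $\Diamond^{\le D}$ express reachability in at most $D$ steps. Given $\mathcal M$, let $V$ be the set of $c\in C$ with $\mathcal M\models\Diamond^{\le D}c$. Move all nominals in $C\setminus V$ to one new isolated point at which all variables are false. This does not change the value of $\chi$, and hence not that of $\theta$.

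The value of $\theta$ in the new model can be expressed in $\mathcal M$ as follows. For $c\notin V$, replace $@_c\gamma$ by the value of $\gamma$ at the isolated point, and then replace the remaining occurrences of $c$ by $\bot$. For $c\in V$, replace $@_c\gamma$ by $\Diamond^{\le D}(c\wedge\gamma)$. A case distinction over $V$ yields an equivalent $\mathcal H(\sigma)$-formula of exponential size. ∎

To see that this bound is optimal, let $\sigma=\{R,S,p_1,\dots,p_n\}$. Let $\varphi_n$ say that the variables $q_1,\dots,q_n$ keep their values at all $R$- and $S$-successors, and that some $R$-successor and some $S$-successor satisfy $\bigwedge_i(p_i\leftrightarrow q_i)$. With $\nu$ ranging over the valuations of the $p_i$, the formula
$$\bigvee_\nu(\langle R\rangle\nu\wedge\langle S\rangle\nu)$$
is a uniform interpolant. Indeed, it follows from $\varphi_n$, and each of its models becomes a model of $\varphi_n$ after reinterpreting the $q_i$.

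On trees of depth one, any equivalent formula must distinguish all $2^{2^n}$ sets of valuations at the $R$-successors. It can do so only through the values at the root of its subformulae $\langle R\rangle\gamma$, so it has at least $2^n$ such subformulae. This completes the proof of Theorem 3.

## 7 Discussion

For $\mathcal H$ and $\mathcal H_@$, the two notions of forgetting behave in opposite ways.

| | existence | worst-case size |
|---|---|---|
| strongest consequence | coN2ExpTime-complete | non-elementary [10] |
| uniform interpolant | undecidable [10] | exponential |

**Extending the Language.** Our upper bounds use that an input formula constrains only a bounded neighbourhood of the root and the nominals, and that anonymous successors can be duplicated. The universal modality breaks the first property, and graded modalities break the second. We have not treated either extension. In particular, we do not know the size of uniform interpolants in their presence.

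**Restricting Fresh Symbols.** The procedure for $k$-uniform interpolants first computes a strongest consequence, so it gives no elementary bound. The exact complexity of their existence problem, its dependence on $k$, and their worst-case size remain open.
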